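# On the failure of Best-Wins selection in Parallel Simulated Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Parallel Chain algorithm with the Best-Wins strategy, $p$ processors each make $L$ Metropolis steps and then all restart from an endpoint of least energy. Meise proved that the stationary measures concentrate on the global minima at low temperature if $L=1$, or if $L$ is large and $p\delta>\theta$, where $\delta$ and $\theta$ are constants of the landscape. We determine how far this can be improved, for the same notion of convergence and for exploration kernels that allow holding. The inequality $p\delta>\theta$ is sharp for every $p\ge2$. We characterize the sets of pairs $(p,L)$ that occur as the convergence region of a landscape. In particular, any finite set of pairs with $p,L\ge2$ can be the exact set of failures. Finally, for fixed $p,L\ge2$, deciding convergence is PSPACE-complete for quadratic energies on $\{0,1\}^N$ with single-bit flips. This remains true if the coefficients are polynomially bounded integers and the unique global minimum is given.

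**Keywords: Simulated Annealing, Parallel Chain algorithm, Rare transitions, PSPACE-completeness**

## 1 Introduction and Results

By a *landscape* we mean a finite connected graph $X$ with a non-constant energy $U:X\to\mathbb R$. We write $X_{\min}$ for the set of its global minima. Throughout, the exploration kernel $q$ satisfies $q(x,y)>0$ exactly when $y=x$ or $y$ is a neighbor of $x$. A Metropolis step at inverse temperature $\beta$ proposes $y$ with probability $q(x,y)$ and accepts it with probability $\exp(-\beta(U(y)-U(x))^+)$.

In one round of the Parallel Chain (PC) algorithm, $p$ processors start from the current state and independently make $L$ Metropolis steps. One of the $p$ endpoints then becomes the new state. The *Best-Wins* strategy takes the endpoint of a processor with least final energy, breaking ties uniformly. Let $Q_\beta$ be the kernel of one round and $\mu_\beta$ its stationary measure.

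**Definition 1.1** *Best-Wins converges for $(p,L)$ if $\lim_{\beta\to\infty}\mu_\beta(X_{\min})=1$. The set $R(X)\subseteq\mathbb N\times\mathbb N$ of such pairs, where $\mathbb N=\{1,2,\dots\}$, is the convergence region of the landscape.*

This is convergence of the homogeneous algorithm in the sense of Meise [M98], and all our results refer to it. Meise established it for the First-Wins, Chance-to-anyone and Worst-Wins strategies, and showed by examples that it can fail for Best-Wins.

To state his positive result, define the *ascent* of a walk $x_0,\dots,x_l$ to be $\sum_i(U(x_{i+1})-U(x_i))^+$, and put

$$\delta:=\min\{U(y)-\min U \mid y\notin X_{\min}\text{ has a neighbor in }X_{\min}\},$$

$$\theta:=\max_{x\in X}\ \min\{\text{ascent of }\gamma\mid \gamma\text{ is a walk from }x\text{ to }X_{\min}\}.$$

Best-Wins converges if $p=1$, which is ordinary annealing, and if $L=1$ [M98, Proposition 2.9]. By [M98, Theorem 1.6 b)] it also converges under the condition

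**(M)** $p\delta>\theta$, and every state is joined to $X_{\min}$ by a walk with at most $L$ steps and ascent at most $\theta$.

The second part of (M) holds whenever $L\ge|X|$. One might hope to lower the bound on $p$, to prove that adding processors or lengthening the rounds preserves convergence, or to replace (M) by a usable exact criterion. We address these three possibilities in turn.

**Theorem 1.2** *Sharpness of (M).*
*For all $\delta,\theta>0$ there is a landscape on a path, with these values of $\delta$ and $\theta$, on which Best-Wins fails to converge whenever $p\ge2$, $L\ge2$ and $p\delta\le\theta$.*

On this landscape, for $p\ge2$ and $L\ge|X|$, the inequality $p\delta>\theta$ is thus necessary and sufficient.

**Theorem 1.3** *Convergence regions.*
*A set $R\subseteq\mathbb N\times\mathbb N$ is the convergence region of some landscape if and only if*

1. *$R$ contains all pairs with $p=1$ or $L=1$, and*
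2. *there is $N$ such that $(N,N)\in R$ and, for all $p$ and $L$,*
$$(p,L)\in R\iff(\min\{p,N\},\min\{L,N\})\in R.$$

So the known cases of convergence, together with eventual constancy in each parameter, are the only restrictions. For instance, there is a landscape on which, for every $L\ge2$, Best-Wins fails with three processors and converges with any other number.

**Theorem 1.4** *Complexity of the convergence problem.*
*Fix $p\ge2$ and $L\ge2$. Let $X=\{0,1\}^N$, two states being neighbors if they differ in one bit. It is PSPACE-complete to decide, given a quadratic energy $U$ with integer coefficients, whether Best-Wins converges for $(p,L)$. The problem remains PSPACE-hard under all of the following restrictions:*

- *the coefficients are bounded by a polynomial in $N$;*
- *$U$ has a unique global minimum $z_0$, which is part of the input;*
- *$\lim_{\beta\to\infty}\mu_\beta(z_0)$ is $0$ or $1$.*

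Hence, unless NP = PSPACE, no necessary and sufficient criterion has certificates that can be checked in polynomial time, even for Ising models with a known ground state. For $p=1$ or $L=1$ the answer is always yes.

**Remark 1.5** *The closest earlier results are Examples 2.10 and 2.11 of [M98]. They exhibit failure for one $L$ and all $p\ge2$, and for all large $L$ and an interval of values of $p$. Our constructions use their mechanism: a local minimum with only steep exits is hard to leave upwards, because all processors have to climb. The chain of descending wells in Section 3 is modelled on Example 2.11. Other parallel versions of annealing are studied in [A92], and the general theory of annealing with non-reversible costs in [T96].*

**Remark 1.6** *It is PSPACE-hard to find the local optimum that a descent algorithm reaches from a given starting point [PSY90]. Theorem 1.4 is of a different kind. It concerns a stationary measure, so there is no starting point, and it holds for polynomially bounded energies, on which strict descent takes polynomial time. We reduce from the recoloring problem of Bonsma and Cereceda [BC09].*

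## 2 Preparations

### 2.1 Transition costs and the Matrix-Tree Theorem

Fix $p$ and $L$. Let $s(x,y)$ be the least ascent of a walk from $x$ to $y$ with at most $L$ steps, and $s(x,y)=\infty$ if there is none. A minimizing walk can be chosen without repeated states. If $x\ne y$ and $s(x,y)<\infty$, we call $x\to y$ an *arrow*. Put

$$e(x,t):=\min\{s(x,v)\mid U(v)\ge t\}.$$

The state $y$ can be selected exactly when one processor ends in $y$ and all others end at energy at least $U(y)$. Hence, as in [M98, (15)], $Q_\beta(x,y)$ is of exact order $\exp(-\beta k(x,y))$ as $\beta\to\infty$, where the *cost* of the arrow is

$$k(x,y)=s(x,y)+(p-1)\,e(x,U(y)).\tag{1}$$

Let $W(x)$ be the least total cost of a spanning tree of arrows directed towards $x$. By the Matrix-Tree Theorem ([FW84, Chapter 6], [M98, (19)]), $\mu_\beta(x)$ is of exact order $\exp(-\beta(W(x)-\min W))$. We call the minimizers of $W$ *stable*. Thus Best-Wins converges if and only if every stable state lies in $X_{\min}$.

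We have $(U(y)-U(x))^+\le e(x,U(y))\le s(x,y)$, and $e(x,U(y))=0$ if $U(y)\le U(x)$. In particular $k(x,y)=p(U(y)-U(x))^+$ for neighbors.

The quantity $U(x)+s(x,y)$ is symmetric in $x$ and $y$, by reversal of walks [M98, Lemma 2.1]. It is also at least the largest energy on a minimizing walk. Define

$$\hat h(x,y):=pU(x)+k(x,y),\qquad g(x,y):=U(x)+s(x,y)+(p-1)\max\{U(x),U(y)\}.$$

Then

$$\hat h(x,y)\ \ge\ g(x,y)=g(y,x)\ \ge\ p\max\{U(x),U(y)\}.\tag{2}$$

The difference $\hat h-g$ equals $(p-1)\big(e(x,U(y))-(U(y)-U(x))^+\big)$. For neighbors all terms in (2) are equal.

### 2.2 Balance of heights

The *height* of an arrow is $h(x,y):=W(x)+k(x,y)$. For $\emptyset\ne S\subsetneq X$, let $\operatorname{out}(S)$ and $\operatorname{in}(S)$ be the least heights of an arrow leaving and entering $S$. Under $\mu_\beta$ the flows out of and into $S$ agree. Comparing their exponential orders gives

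$$\operatorname{out}(S)=\operatorname{in}(S).\tag{3}$$

This is a version of the order balance of Connors and Kumar [CK89]. Taking $S=\{y\}$, we obtain for every arrow

$$W(y)\le h(x,y).\tag{4}$$

**Lemma 2.1** *If a walk of ascent $0$ leads from $x$ to a state of lower energy, then $x$ is not stable.*

**Proof:** Suppose $x$ is stable. The steps of the walk are arrows of cost $0$, so by (4) all its states are stable. For $S=\{U<U(x)\}$ this gives $\operatorname{in}(S)=\min W$. But every arrow leaving $S$ has positive cost, which contradicts (3). $\square$

The next lemma compares $W$ with a trial function $w$. The *$w$-height* of an arrow $x\to y$ is $w(x)+k(x,y)$.

**Lemma 2.2** *(Comparison) Let $F\subseteq C\subseteq X$, $w:C\to\mathbb R$ and $\rho\ge0$. Assume that for every $\emptyset\ne S\subsetneq C$ and every arrow leaving $S$, of $w$-height $a$ say, there is an arrow from some $x\in C\setminus S$ into $S$ of $w$-height at most $a+\rho1_F(x)$. Then $W-w$ varies by at most $\rho|F|$ on $C$. In particular it is constant on $C$ if $F=\emptyset$.*

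**Proof:** Put $u=W-w$. Let $\min_Cu\le t<\max_Cu$ and $S=\{x\in C\mid u(x)>t\}$. Apply the assumption to an arrow attaining $\operatorname{out}(S)$. We get $x\in C\setminus S$ with

$$a+t<\operatorname{out}(S)=\operatorname{in}(S)\le a+\rho1_F(x)+u(x).$$

Since $u(x)\le t$, it follows that $x\in F$ and $t\in[u(x),u(x)+\rho)$. So $|F|$ intervals of length $\rho$ cover $[\min_Cu,\max_Cu)$. $\square$

For $C=X$ the assumption holds if every arrow $x\to y$, of $w$-height $a$, has a *return path* from $y$ to $x$ whose arrows have $w$-height at most $a$, or at most $a+\rho$ if they start in $F$.

## 3 Sharpness of the condition $p\delta>\theta$

**Proof of Theorem 1.2:** Choose $r\ge2$ such that $\eta:=2^{1-r}\theta<\delta/2$, and let $0<\varepsilon<\eta/r$. Put $\gamma_1=\eta$ and $\gamma_i=2^{i-2}\eta$ for $i\ge2$. Then

$$\Gamma_i:=\gamma_1+\dots+\gamma_i=\gamma_{i+1}\le2\gamma_i,\qquad \Gamma_r=2\gamma_r=\theta.$$

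Consider the path $z,t_1,b_1,t_2,b_2,\dots,t_r,b_r$ with

$$U(z)=0,\qquad U(b_i)=\delta-\eta-(i-1)\varepsilon>0,\qquad U(t_i)=U(b_i)+\gamma_i.$$

The unique global minimum is $z$, and $U(t_1)=\delta$. Seen from $b_i$, the left barrier has size $\gamma_i$. For $i<r$ the right barrier has size $f_i:=\Gamma_i-\varepsilon>0$. The ascent from $b_i$ to $z$ is $\Gamma_i$, so the landscape has the prescribed constants.

Let $p,L\ge2$ and $i<r$. The arrow $b_i\to b_{i+1}$ costs $f_i$, because it ends at lower energy. No arrow from $b_i$ is cheaper:

- An arrow to the right costs at least $f_i$.
- An arrow to $z$ costs $\Gamma_i>f_i$.
- Any other state on the left lies above $b_i$, so every processor must leave $b_i$. The cost is at least $\gamma_i+\min\{\gamma_i,f_i\}\ge f_i$.

By (3), therefore,

$$\operatorname{out}(\{b_{i+1}\})\le h(b_i,b_{i+1})=\operatorname{out}(\{b_i\}).$$

Likewise $\operatorname{out}(\{b_1\})\le h(z,b_1)=W(z)+p\delta$. An arrow from $b_r$ costs $\theta$ if it ends in $z$, and at least $p\gamma_r\ge\theta$ otherwise. Altogether

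$$W(b_r)+\theta\le\operatorname{out}(\{b_r\})\le W(z)+p\delta.$$

If $p\delta\le\theta$, then $W(b_r)\le W(z)$, and some state other than $z$ is stable. $\square$

## 4 Convergence regions

### 4.1 Necessary conditions

If $p=1$ or $L=1$, then $\hat h=g$ is symmetric. Lemma 2.2 shows that $W-pU$ is constant, which recovers condition 1 of Theorem 1.3.

The sufficiency of (M) also follows from (3). Every arrow leaving $X_{\min}$ costs at least $p\delta$, whereas a stable state outside $X_{\min}$ would give $\operatorname{in}(X_{\min})\le\min W+\theta$.

The costs (1) do not depend on $L$ once $L\ge|X|$. For fixed $L$, each $W(x)$ is a minimum of finitely many affine functions of $p$, so the set of stable states is constant for large $p$. Together with (M), this gives condition 2.

### 4.2 Failure on a single rectangle

A *ridge* of length $l\ge2$ and level $M$ between two states is a path with $l$ edges joining them, whose inner vertices are new states of energy $M$.

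**Proposition 4.1** *Let $p_0,L_0\ge2$, $p_1\in\{p_0,\infty\}$ and $L_1\in\{L_0,\infty\}$, where $p_1$ and $L_1$ are not both infinite. There is a landscape with a unique global minimum on which Best-Wins fails exactly when $p_0\le p\le p_1$ and $L_0\le L\le L_1$.*

**Proof:** Put $M=2p_0+2\ge6$ and $\gamma=(p_0-\frac32)^{-1}\le2$. Take three states $z,c,b$ with energies $0,1,2$. Attach to $z$ a leaf $z'$ of energy $2$, and to $c$ a leaf $c'$ of energy $3+\gamma$. Add the following ridges.

| ends | length | level | present |
|---|---|---|---|
| $z,b$ | $L_0$ | $M$ | always |
| $b,c$ | $L_0$ | $M$ | always |
| $c,z$ | $L_0$ | $M+2p_1$ | if $p_1<\infty$ |
| $c,z$ | $L_1+1$ | $M$ | if $L_1<\infty$ |

By Lemma 2.1 only $z$, $b$ and $c$ can be stable. Write $Z=\{z,z'\}$ and $C=\{c,c'\}$.

*Case a) $L<L_0$.* A walk with at most $L$ steps and no repeated states cannot traverse a ridge, so its largest energy is attained at an endpoint. By (2), reversing it one step at a time gives a return path for $w=pU$ with $F=\emptyset$. Hence $W-pU$ is constant and Best-Wins converges.

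*Case b) $L>L_1$.* Both $b$ and $c$ have an arrow to $z$ of cost at most $M-1$. Every arrow leaving $Z$ costs at least $M$. By (3) neither $b$ nor $c$ is stable, so Best-Wins converges.

*Case c) $L_0\le L\le L_1$.* No arrow from $b$ is cheaper than $b\to z$ and $b\to c$, which both cost $M-2$.

Every state outside $Z$ has positive energy. So a cheapest arrow from $z$ out of $Z$ is $z\to b$, for which the other processors go to $z'$. Its cost is

$$\alpha=M+2(p-1).$$

Next, $s(c,z)=M+2p_1-1$. Indeed, if $p_1=p_0$, the route through $b$ has ascent $2M-3=M+2p_1-1$ and gives no improvement on the third ridge. If $p_1=\infty$, then $L=L_0$ and every route is too long. All states outside $C$ other than $z$ have energy at least $2$. So a cheapest arrow from $c$ out of $C$ is $c\to b$ or $c\to z$, and its cost is

$$\alpha'=\min\{M-1+(p-1)(2+\gamma),\ M+2p_1-1\}.$$

We check that no lowest arrow leaving $C$ starts in $c'$. Since $k(c',c)=0$, we have $W(c')=\operatorname{in}(\{c'\})$. If this value is attained by $c\to c'$, then $W(c')=W(c)+p(2+\gamma)$. Leaving $C$ from $c'$ costs at least $M-1$ more, for a height above $W(c)+\alpha'$. If it is attained by an arrow from outside $C$, then $W(c')\ge\operatorname{in}(C)=\operatorname{out}(C)$, and leaving from $c'$ is again too high. The same argument applies to $z'$. Thus

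$$\operatorname{out}(Z)=W(z)+\alpha,\qquad\operatorname{out}(C)=W(c)+\alpha'.$$

By (3), the arrows $z\to b$ and $b\to c$ give $\operatorname{out}(Z)\ge\operatorname{out}(\{b\})\ge\operatorname{out}(C)$. In the same way, either $c\to z$ or the pair $c\to b$, $b\to z$ gives $\operatorname{out}(C)\ge\operatorname{out}(Z)$. Hence

$$W(z)+\alpha=W(b)+M-2=W(c)+\alpha'.$$

In particular $W(b)>W(z)$. By the choice of $\gamma$, we have $\alpha'>\alpha$ if $p_0\le p\le p_1$, and $\alpha'<\alpha$ otherwise. The only stable state is $c$ in the first case and $z$ in the second. $\square$

### 4.3 Intersections of convergence regions

**Proposition 4.2** *Let $X_1,\dots,X_r$ be landscapes, each with a unique global minimum. Then there is a landscape $X$ with $R(X)=\bigcap_jR(X_j)$.*

**Proof:** Assume $r\ge2$, and normalize the global minimum $z_j$ of $X_j$ to have energy $0$. Let $W_j,\delta_j,\theta_j$ refer to $X_j$ alone. Put $N=\max_j|X_j|$ and $P=\max_j\theta_j/\min_j\delta_j$.

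Since $k\le ps$, there is a constant $\Theta$, independent of $p$ and $L$, such that in every $X_j$ all energies and all finite values of $s$ are at most $\Theta$, and all heights are at most $p\Theta$. Choose $H>(P+1)\Theta$. Form $X$ from the disjoint union of the $X_j$ by joining every pair $z_i,z_j$ with a ridge of length $N$ and level $H$.

If $L\ge N$ and $p>P$, then (M) holds for $X$ and for every $X_j$, so there is nothing to prove. For the remaining pairs put

$$\kappa=\begin{cases}pH&\text{if }L<N,\\ H&\text{if }L\ge N\text{ and }p\le P.\end{cases}$$

In both cases $\kappa>p\Theta$.

Every walk leaving $X_j$ has ascent at least $H$. Consequently the costs of arrows within $X_j$ are unchanged. Moreover every arrow leaving $X_j$ costs at least $\kappa$: for $L<N$ it must end on a ridge, and then all processors have to leave $X_j$.

Now apply Lemma 2.2 with $C=X_j$, $w=W_j$ and $F=\emptyset$. For arrows within $X_j$ its assumption follows from (3) for $X_j$. For arrows leaving $X_j$ it follows from $W_j\ge0$ and $\kappa>p\Theta$. So $W-W_j$ is constant on $X_j$.

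By Lemma 2.1 no state on a new ridge is stable. Hence, if Best-Wins converges on every $X_j$, it converges on $X$.

Conversely, suppose it converges on $X$. Then some $z_j$ is stable. Let $i\ne j$. One gets from $z_j$ to $z_i$ by an arrow of cost $\kappa$, followed by arrows of cost $0$ if $L<N$. By (3) and (4),

$$\min_{X_i}W+\kappa\le\operatorname{out}(X_i)=\operatorname{in}(X_i)\le\min W+\kappa.$$

So every $X_i$ contains a stable state. All minimizers of $W_i$ are then stable, and therefore equal to $z_i$. Thus Best-Wins converges on every $X_i$. $\square$

**Proof of Theorem 1.3:** Necessity was shown in Section 4.1. If $R$ satisfies conditions 1 and 2, its complement is a finite union of rectangles as in Proposition 4.1, one for each $(p_0,L_0)\notin R$ with $p_0,L_0\le N$. Proposition 4.2 then yields the required landscape. If the complement is empty, a landscape with two states will do, by Lemma 2.1. $\square$

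## 5 Deciding convergence for quadratic energies

Fix $p,L\ge2$. The energy constructed below depends on $p$ but not on $L$.

### 5.1 Membership in PSPACE

Let $n=2^N$. Each cost (1) can be computed in polynomial time. The finite costs are integers, bounded by a number $K$ with polynomially many bits.

Put $\lambda=2^{n^2}$, which exceeds the number of spanning trees with a given root. Give each arrow the weight $\lambda^{K-k(x,y)}$. By the Matrix-Tree Theorem, the principal minor of the weighted Laplacian obtained by deleting $x$ is the total weight of the trees directed towards $x$. The integer part of its logarithm to base $\lambda$ is therefore $(n-1)K-W(x)$.

This matrix has exponentially many bits, each computable in polynomial space. Integer determinants can be computed in space polylogarithmic in the length of the input [B84, B77]. Hence $W$, and with it the answer, can be computed in polynomial space.

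### 5.2 Construction of the energy

We use the following theorem of Bonsma and Cereceda [BC09].

*It is PSPACE-complete to decide, given a graph $G$ and two proper $4$-colorings $\chi,\chi'$, whether $\chi$ can be transformed into $\chi'$ by recoloring one vertex at a time, all intermediate colorings being proper.*

If so, we say that $\chi$ and $\chi'$ are *linked*. We may assume $\chi\ne\chi'$.

The landscape will have four low wells $z_0,z_1,z_2,z_3$ in a row, with energies $0,3,2,1$. Along this row Best-Wins favors $z_3$. A second, lower route from $z_0$ to $z_3$ will exist exactly when the colorings are linked, and it restores the correct preference. Additional bits will make the chain nearly reversible, so that no other state competes.

**Color bits.** There are $m=4|V(G)|$ bits $\xi=(\xi_{v,i})$. We identify a coloring with its indicator vector and use the standard penalty (see [L14])

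$$\Phi(\xi)=\sum_v\Big(1-\sum_{i=1}^4\xi_{v,i}\Big)^2+2\sum_{uv\in E(G)}\sum_{i=1}^4\xi_{u,i}\xi_{v,i}.$$

Its zeros are the proper colorings, and every flip changes its parity. Two proper colorings at Hamming distance $2$ differ at one vertex. Conversely, a recoloring step can be made by two flips through a state with $\Phi=1$. So $\chi$ and $\chi'$ are linked if and only if they are joined by a walk in $\{\Phi\le1\}$.

**Control bits.** There are five bits $\sigma=(\sigma_0,\dots,\sigma_4)$. Write $|\sigma|$ for the number of ones, and $[i]$ or $[i,j]$ for the vector with ones in exactly these places. Let $J_{01}=J_{12}=J_{23}=3$ and $J_{34}=J_{04}=2$, and let $J_{ij}=4$ for all other $i<j$. With $d$ denoting Hamming distance, define

$$\Lambda(\sigma,\xi)=2(|\sigma|-1)(|\sigma|-2)+\sum_{i<j}J_{ij}\sigma_i\sigma_j+2\Phi(\xi)+4\sigma_4\,d(\xi,\chi').$$

All four terms are non-negative. The states with $\Lambda\le3$ are the following, subject to $\xi=\chi'$ whenever $\sigma_4=1$.

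| $\sigma$ | $\Phi$ | $\Lambda$ |
|---|---|---|
| $[i]$ | $0$ | $0$ |
| $[i]$ | $1$ | $2$ |
| $[3,4]$, $[0,4]$ | $0$ | $2$ |
| $[0,1]$, $[1,2]$, $[2,3]$ | $0$ | $3$ |

Each flip changes the parity of $|\sigma|+\Phi$. Hence a walk in $\{\Lambda\le3\}$ that flips only color and control bits alternates between $\Lambda=0$ and $\Lambda\in\{2,3\}$.

Put $B=m+1$ and $A=2pB^4$, and let

$$E(\sigma,\xi)=A\,\Lambda(\sigma,\xi)+d(\xi,\chi)\,(1+B\sigma_1+B^2\sigma_2+B^3\sigma_3).$$

The second summand is less than $B^4$. Its digits in base $B$ are $d,d\sigma_1,d\sigma_2,d\sigma_3$, where $d=d(\xi,\chi)$. It follows that

$$\text{two states with equal }E\text{ and different }(\sigma_1,\sigma_2,\sigma_3)\text{ both have }\xi=\chi.\tag{5}$$

**Ladder bits.** Let $\bar E$ be an upper bound for $E$ that is polynomial in $m$. Put $D=400p$ and

$$T=\{6\}\cup\{jD+i\mid 1\le j\le\bar E,\ -6\le i\le6\},$$

with $i,j$ integers. There is one bit $\tau_t$ for each $t\in T$. These bits let the unselected processors climb by a prescribed amount in one step.

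The energy is

$$U(\sigma,\xi,\tau)=D\,E(\sigma,\xi)+3\sigma_1+2\sigma_2+\sigma_3+\sum_{t\in T}t\,\tau_t.\tag{6}$$

It is quadratic, its coefficients are polynomially bounded integers, and it can be written down in polynomial time.

States with $\tau=0$ are called *base states*, and $x^\circ$ denotes $x$ with all ladder bits set to $0$. The base states with $E=0$ are $z_a:=([a],\chi,0)$ for $a=0,1,2,3$. Their energies are $0,3,2,1$, and $z_0$ is the unique global minimum.

We add a constant to $W$ so that $W(z_0)=0$, and we put $H=3AD$.

### 5.3 Approximate reversibility

Let $F$ be the set of the $32$ base states with $\xi=\chi$.

**Lemma 5.1** *An arrow between base states satisfies $\hat h\le g+5p$. It satisfies $\hat h=g$ unless both ends lie in $F$.*

**Proof:** Let the arrow be $x\to y$ and put $\Delta=U(y)-U(x)$. If $\Delta\le0$, then $\hat h=g$. If $E(y)>E(x)$, then $\Delta\in T$. Flipping $\tau_\Delta$ shows that $e(x,U(y))=\Delta$, so again $\hat h=g$.

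In the remaining case $E(x)=E(y)$ and $1\le\Delta\le6$. By (5) both ends lie in $F$. Flipping $\tau_6$ shows that $e(x,U(y))\le6$. $\square$

**Lemma 5.2** *Every arrow $x\to y$ has a return path on which $\hat h\le\hat h(x,y)$, with one possible exception. If $x^\circ$ and $y^\circ$ are distinct states of $F$, the arrow $y^\circ\to x^\circ$ of the path may exceed this bound by $5p$. Consequently*

$$|W-pU|\le160p.\tag{7}$$

**Proof:** Switch off the ladder bits of $y$ one at a time, take the arrow $y^\circ\to x^\circ$ if $y^\circ\ne x^\circ$, and switch on the ladder bits of $x$ one at a time. By (2), the single flips have $\hat h\le p\max\{U(x),U(y)\}\le\hat h(x,y)$.

Deleting the ladder flips from a walk does not change its other energy increments. Hence

$$s(x^\circ,y^\circ)\le s(x,y),\qquad g(y^\circ,x^\circ)=g(x^\circ,y^\circ)\le g(x,y)\le\hat h(x,y).\tag{8}$$

The first assertion now follows from Lemma 5.1. Lemma 2.2 with $C=X$, $w=pU$ and $\rho=5p$ gives (7). $\square$

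By (7), a stable state has $U\le160<D$, and hence $E=0$. By Lemma 2.1 it is a base state. So only $z_0,\dots,z_3$ can be stable.

### 5.4 Transitions between the four wells

**Lemma 5.3** *Let $x\to y$ be an arrow with $x^\circ=z_a$, $y^\circ=z_b$, $a\ne b$ and $\hat h(x,y)<H+D$. Then $|a-b|=1$ and $\hat h(x,y)\ge H$. Moreover, whenever $|a-b|=1$,*

$$k(z_a,z_b)=H+U(z_b)+6(p-1)\,1_{\{U(z_b)>U(z_a)\}}.\tag{9}$$

**Proof:** By (8), $g(z_a,z_b)<H+D$. Take a minimizing walk from $z_a$ to $z_b$ through base states. Its ascent and all its energies are below $H+D$, so it stays in $\{\Lambda\le3\}$.

Each step from $\Lambda=0$ to $\Lambda\ge2$ raises $U$ by at least $(2A-B^4)D-6\ge\frac74AD-6$. Two such steps would exceed $H+D$. Since the walk alternates, it has exactly two steps. By the table, its middle state is $([a,b],\chi,0)$ with $|a-b|=1$. This state has energy $H+U(z_a)+U(z_b)$. Thus $s(z_a,z_b)=H+U(z_b)$, and $\hat h(x,y)\ge H$.

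Conversely, let $|a-b|=1$. The two-step walk is available because $L\ge2$, and it shows that $g(z_a,z_b)<H+D$. So the same formula for $s$ holds. Flipping $\tau_6$ raises the energy of $z_a$ by $6$, and every other flip raises it by more. Hence $e(z_a,U(z_b))=6$ if $U(z_b)>U(z_a)$, which gives (9). $\square$

Let $\Omega_a$ be the connected component of $z_a$ in $\{\Lambda\le2\}$, the ladder bits being unrestricted. By the table, $\sigma=[1]$ on $\Omega_1$ and $\sigma=[2]$ on $\Omega_2$. A walk in $\{\Lambda\le2\}$ from $z_0$ to $z_3$ has $\Phi\le1$ throughout and passes through $\sigma_4=1$, where $\xi=\chi'$. So the four sets $\Omega_a$ are distinct if the colorings are not linked.

Let $C_a$ be the set of states reachable from $z_a$ by arrows with $\hat h<H$. The minimizing walks of such arrows have energies below $H$, so $C_a\subseteq\Omega_a$. Single ladder flips show that $C_a$ contains every $x$ with $x^\circ=z_a$ and $U(x)<D$, because $pD<H$.

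**Lemma 5.4** *The function $W-pU$ is constant on each $C_a$.*

**Proof:** Let $x\to y$ be an arrow with $x\in C_a$ and $\hat h(x,y)<H$. The only states of $F$ with $\Lambda\le2$ are $z_0,\dots,z_3$. By Lemma 5.3, $x^\circ$ and $y^\circ$ therefore cannot be distinct states of $F$. So the return path of Lemma 5.2 has no exceptional arrow, and it lies in $C_a$.

In particular, $C_a$ is strongly connected by arrows with $\hat h<H$. The assumption of Lemma 2.2 now holds for $C_a$ and $w=pU$, with empty exceptional set. For a leaving arrow with $\hat h<H$ use its return path, and for any other use strong connectivity. $\square$

**Lemma 5.5** *Let $S$ be a union of sets $\Omega_a$ that contains some but not all of $z_0,\dots,z_3$. Then $\operatorname{out}(S)$ and $\operatorname{in}(S)$ are both attained by arrows $z_a\to z_b$ with $|a-b|=1$.*

**Proof:** Arrows of this form cross the boundary of $S$ in both directions. By (9) they have $\hat h\le H+9p$, and by (7) their height is at most $H+169p$.

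Let $x\to y$ attain $\operatorname{out}(S)$ or $\operatorname{in}(S)$. By (7) again, $\hat h(x,y)\le H+329p<H+D$. A minimizing walk from $x$ to $y$ enters or leaves a component of $\{\Lambda\le2\}$, so it meets $\{\Lambda\ge3\}$. Hence $U(x)+s(x,y)\ge H$, and (2) gives $\max\{U(x),U(y)\}<D$.

Thus $x^\circ=z_a$ and $y^\circ=z_b$ for some $a,b$, and these two states lie on different sides of the boundary. Lemma 5.3 gives $|a-b|=1$. It remains to show that $h(x,y)\ge h(z_a,z_b)$.

If $x=z_a$, this follows from (1), (8) and $U(y)\ge U(z_b)$. Otherwise $U(x)\ge U(z_a)+6$ and $x\in C_a$. Lemma 5.4 then gives

$$h(x,y)\ge W(z_a)+6p+s(z_a,z_b)\ge h(z_a,z_b).\qquad\square$$

### 5.5 Proof of Theorem 1.4

*Case a) The colorings are not linked.* Apply (3) and Lemma 5.5 to $S=\Omega_0\cup\dots\cup\Omega_{j-1}$ for $j=1,2,3$. This gives $h(z_{j-1},z_j)=h(z_j,z_{j-1})$. By (9),

$$W(z_0)=0,\qquad W(z_1)=3+6(p-1),\qquad W(z_2)=2,\qquad W(z_3)=1-6(p-1)<0.$$

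So $z_3$ is the only stable state, and $\mu_\beta(z_0)\to0$.

*Case b) The colorings are linked.* Starting from $z_0$, recolor $\chi$ into $\chi'$, change $\sigma$ from $[0]$ to $[4]$ and then to $[3]$, and recolor back to $\chi$. This leads to $z_3$.

Each move consists of two flips. It joins two base states with $\Lambda=0$, not both in $F$, through a state with $\Lambda=2$. By Lemma 5.1 it is an arrow with

$$\hat h=g\le D(2A+pB^4)+6p=\tfrac52AD+6p<H.$$

Hence $z_3\in C_0$, and Lemma 5.4 gives $W(z_3)=p>0$.

Now apply (3), Lemma 5.5 and (9) to $S=\Omega_1\cup\Omega_2$:

$$\min\{W(z_1)+H,\ W(z_2)+H+1\}=\min\{H+3,\ p+H+2\}+6(p-1).$$

It follows that $W(z_1)>0$ and $W(z_2)>0$. So $z_0$ is the only stable state, and $\mu_\beta(z_0)\to1$.

Thus Best-Wins converges for the energy (6) if and only if $\chi$ and $\chi'$ are linked. This proves PSPACE-hardness under the stated restrictions, and Section 5.1 completes the proof. $\square$

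# References

[A92] R. Azencott (ed.), *Simulated Annealing: Parallelization Techniques*, Wiley (1992).

[B77] A. Borodin, *On relating time and space to size and depth*, SIAM J. Comput. **6**, 733–744 (1977).

[B84] S. J. Berkowitz, *On computing the determinant in small parallel time using a small number of processors*, Inform. Process. Lett. **18**, 147–150 (1984).

[BC09] P. Bonsma, L. Cereceda, *Finding paths between graph colourings: PSPACE-completeness and superpolynomial distances*, Theoret. Comput. Sci. **410**, 5215–5226 (2009).

[CK89] D. P. Connors, P. R. Kumar, *Simulated annealing type Markov chains and their order balance equations*, SIAM J. Control Optim. **27**, 1440–1461 (1989).

[FW84] M. I. Freidlin, A. D. Wentzell, *Random Perturbations of Dynamical Systems*, Springer (1984).

[L14] A. Lucas, *Ising formulations of many NP problems*, Front. Phys. **2**, article 5 (2014).

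[M98] C. Meise, *On the convergence of parallel simulated annealing*, Stochastic Process. Appl. **76**, 99–115 (1998). Statements and formulas are numbered as in the Bielefeld preprint.

[PSY90] C. H. Papadimitriou, A. A. Schäffer, M. Yannakakis, *On the complexity of local search*, Proc. 22nd ACM Symposium on Theory of Computing, 438–445 (1990).

[T96] A. Trouvé, *Rough large deviation estimates for the optimal convergence speed exponent of generalized simulated annealing algorithms*, Ann. Inst. H. Poincaré Probab. Statist. **32**, 299–348 (1996).
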